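\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Distribution-free separation of bias from sensitivity in multialternative detection tasks}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Signal detection theory separates choice bias from perceptual sensitivity by assuming a distribution for the sensory evidence. In a Yes/No task the assumption is indispensable, because any monotone distortion of the evidence axis leaves the receiver operating characteristic (ROC) unchanged. The multialternative detection (m-ADC) model of Sridharan, Steinmetz, Moore and Knudsen extends the theory to $m$ locations with catch trials, and its parameters are known to be unique once the noise distributions are given.

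Here we prove that, with two or more locations, the distributions need not be given. The confusion matrices generated by unknown criteria in any open region, however small, determine those criteria, and the joint distribution functions of the evidence on that region, up to a common unit and an origin. This holds for every observer with smooth, independent channels and increasing likelihood ratios, at any number of locations. Rival explanations may use arbitrary dependent, non-Gaussian and stimulus-specific distributions.

The result is quantitative. From noisy confusion matrices with spacing $\delta$ and error $\eta$, a linear program recovers the criteria to within $O(\epsilon\log(1/\epsilon))$, where $\epsilon=\delta+\eta$. With confidence ratings, a one-parameter manipulation of bias identifies the criteria for every $m$. For additive signals, the full ROC surface determines an arbitrary joint noise density. Local uniqueness fails in the two-location task if either the catch trials or the NoGo response is removed.

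\section*{Author Summary}
To decide whether attention has changed what a subject sees or only what the subject reports, experimenters fit a model, usually one with Gaussian noise. The answer is only as reliable as that choice. We show that a detection task with at least two locations and catch trials contains enough information to avoid the choice. When the subject's bias is varied, the patterns of errors fit together in just one way, and they reveal both the bias and the shape of the noise.

\section*{Introduction}

In a Yes/No task, a subject compares a decision variable $\Psi$ with a criterion $c$. Varying the criterion, for instance through rewards, traces out the ROC curve \cite{gs}. The experimenter sees neither $\Psi$ nor $c$. For any increasing homeomorphism $\varphi$ of the line, a subject who compares $\varphi(\Psi)$ with $\varphi(c)$ gives the same responses on every trial. The data therefore say nothing about the shape of the noise, and every nondecreasing curve between the corners of the unit square is an ROC curve \cite{egan,gv}. The numerical values of sensitivity and criterion come from the assumed distribution.

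Sridharan et al.\ \cite{ssmk}, building on DeCarlo \cite{decarlo}, modeled tasks in which a stimulus appears at one of $m$ locations or at none. They proved that one confusion matrix determines all the sensitivities and criteria. Their proof applies to a wide class of noise distributions, but these must be specified beforehand. They also list the assumptions on which the estimates rest: orthogonal perceptual dimensions, independent decision variables, equal variance under signal and noise, and planar decision boundaries. Is the separation of bias from sensitivity a property of the subject's behavior, or of these assumptions?

We show that it is a property of behavior. We retain only the decision rule, in which bias is subtracted from the evidence, and allow a rival model to choose the law of the evidence freely for each stimulus. For a broad class of observers, including the Gaussian m-ADC observer with any positive sensitivities, no rival reproduces the data except by a change of unit and origin. There are no exceptional criteria or parameter values within this class. We then give an estimator with a finite-sample error bound, describe a rating design that needs only one bias parameter, and show that both catch trials and NoGo responses are needed.

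\section*{Results}

\subsection*{The m-ADC model without a noise model}

Stimuli $s$ and responses $j$ take values in $\{0,\dots,m\}$, where $s=0$ is a catch trial and $j=0$ is NoGo. An \emph{observer} is a list of $m+1$ probability laws for $\Psi=(\Psi_1,\dots,\Psi_m)$, one for each stimulus. Given criteria $c\in\R^m$, put $\Psi_0=c_0=0$. The response is
\begin{equation}\label{rule}
Y=\operatorname*{arg\,max}_{0\le j\le m}\ (\Psi_j-c_j),
\end{equation}
with ties going to the smallest index. Let $p_s(c)\in\R^m$ be the vector of Go probabilities under stimulus $s$, and let $P(c)=(p_0(c),\dots,p_m(c))$ be the confusion matrix. The NoGo probability is the joint distribution function $\Pr_s(\Psi\le c)$. We write $\one=(1,\dots,1)$, $e_j$ for the coordinate vectors, and $H_s=-Dp_s$.

An experimenter who varies the subject's bias sees the matrices $P(c)$ but not the values of $c$. A rival observer, marked with a prime, \emph{reproduces} the observer on $U\subset\R^m$ if there is a map $\psi:U\to\R^m$ with
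\begin{equation}\label{rep}
P'(\psi(c))=P(c)\qquad\text{for all }c\in U.
\end{equation}
We assume nothing about the rival's laws or about $\psi$. For $a>0$ and $b\in\R^m$, the rival $\Psi'=a\Psi+b$ always satisfies (\ref{rep}), with $\psi(c)=ac+b$. This change of unit and origin leaves standardized sensitivities, such as $(\mathbb E_s\Psi_s-\mathbb E_0\Psi_s)/\mathrm{SD}_0(\Psi_s)$, unchanged.

The true observer will belong to one of two classes on an open set $U$.

\paragraph{(A) Independent channels, $m\ge2$.} Under each stimulus the $\Psi_j$ are independent. Channel $j$ has density $f_j^+$ when $s=j$ and density $f_j$ otherwise, with distribution functions $F_j^+$ and $F_j$. The densities are positive and smooth, with bounded derivatives of all orders. For each $c\in U$ and each $j$, the likelihood ratio $\ell_j=f_j^+/f_j$ satisfies
\begin{equation}\label{mlr}
\ell_j\text{ is nondecreasing on }[c_j,\infty),\qquad \ell_j(c_j)>F_j^+(c_j)/F_j(c_j).
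\end{equation}

Condition (\ref{mlr}) holds on all of $\R^m$ when each $\ell_j$ is strictly increasing. Class (A) thus contains the model of \cite{ssmk} with Gaussian, logistic or Gumbel noise and any positive sensitivities. It also contains the optimal Gaussian rule for unequal sensitivities, which rescales each $\Psi_j$. If the Gaussian signal variance exceeds the noise variance, (\ref{mlr}) holds at all sufficiently high criteria.

\paragraph{(B) Ideal observers with dependent channels, $m=2$.} Here $\Psi_s$ is the log-likelihood ratio of stimulus $s$ against no stimulus. The joint densities therefore satisfy $f^{(s)}(x)=e^{x_s}f^{(0)}(x)$, with $x_0=0$. We assume that they are positive Schwartz functions.

\subsection*{Uniqueness of criteria and evidence distributions}

\begin{quote}
\textbf{Theorem 1} \ Let the observer be of class (A) or (B) on a nonempty connected open set $U$. If any rival reproduces it on $U$, then there are $a>0$ and $b\in\R^m$ such that
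\[
\psi(c)=ac+b,\qquad {\Pr}_s(\Psi'\le ac+b)={\Pr}_s(\Psi\le c)\qquad\text{for all }c\in U\text{ and all }s.
\]
If $U=\R^m$, then $\Psi'$ has the law of $a\Psi+b$ under every stimulus.
\end{quote}

We use three lemmas, proved in Appendix A. The first is a constraint that each stimulus places on the rival's criteria.

\begin{quote}
\textbf{Lemma 1} \ Let $\theta$ range over an open subset of a Euclidean space, and suppose that $\pi_s(\theta)=-p_s(c(\theta))$ is smooth. Let $\psi(\theta)$ be measurable and locally bounded, with $P'(\psi(\theta))=P(c(\theta))$.
\begin{enumerate}[(a)]
\item In the sense of distributions, $\partial_\alpha\psi\cdot\partial_\beta\pi_s=\partial_\beta\psi\cdot\partial_\alpha\pi_s$ for all $\alpha,\beta,s$.
\item If $\psi=\tilde\psi$ almost everywhere with $\tilde\psi$ smooth, then $(\psi-\tilde\psi)\cdot\partial_\alpha\pi_s=0$ everywhere.
\item If $c(\theta)=\theta$ and $H_0$ is positive definite, measurability and local boundedness are automatic.
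\end{enumerate}

\textbf{Lemma 2} \ For an observer of class (A) or (B), the matrices $H_s$ are smooth, symmetric and positive definite on $U$. At every $c\in U$:
\begin{enumerate}[(a)]
\item if $H_sB$ is symmetric for all $s$, then the matrix $B$ is a multiple of the identity;
\item the vectors $H_0\one,\dots,H_m\one$ span $\R^m$.
\end{enumerate}

\textbf{Lemma 3} \ For an $\R^m$-valued distribution $\psi$ on $U$, put $E=D\psi-\frac1m(\dv\psi)I$. Under the conclusions of Lemma 2:
\begin{enumerate}[(a)]
\item $E$ is a linear combination, with smooth coefficients, of the entries of $H_sD\psi-(H_sD\psi)^T$, $0\le s\le m$;
\item each second derivative of $\psi$ is a constant-coefficient combination of first derivatives of $E$.
\end{enumerate}
\end{quote}

Lemma 2 is where the task design enters. The catch trials can be used to cancel all the exchanges between Go and NoGo responses, and what remains is a nondegenerate pattern of exchanges among the locations. Theorem 1 follows in five steps.

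\begin{enumerate}[(i)]
\item By Lemma 1(a,c) with $\theta=c$, the matrix $H_sD\psi$ is symmetric for every $s$.
\item By Lemma 3, $E=0$ and $D^2\psi=0$. Since $U$ is connected, $\psi(c)=ac+b$ almost everywhere, for a scalar $a$.
\item By Lemma 1(b) and the invertibility of $H_0$, this holds everywhere.
\item Inequality (\ref{sub}) in the Methods, applied twice to the rival, gives $(\psi(c)-\psi(\tilde c))\cdot(p_0(c)-p_0(\tilde c))\le0$. For $\tilde c\ne c$ near $c$ we have $(c-\tilde c)\cdot(p_0(c)-p_0(\tilde c))<0$, so $a\ge0$. Since $P$ is not constant, $a\neq0$.
\item Equality of the NoGo probabilities in (\ref{rep}) is the asserted equality of distribution functions. \hfill$\square$
\end{enumerate}

Theorem 1 says exactly which perceptual changes can pass for changes of bias. Suppose that a subject in one state, say unattended, is of class (A) on $\R^m$. A second state can generate all the same confusion matrices if and only if its evidence differs in law by one gain common to all channels and by offsets that do not depend on the stimulus.

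\subsection*{Estimating criteria from finitely many noisy confusion matrices}

Let $U'\subset U$ be concentric open balls, with $U'$ strictly smaller. Let the observer be of class (A) or (B) on a neighborhood of $\overline U$, and choose $\kappa>0$ with $H_s\succeq\kappa I$ on $U$ for all $s$. The subject is tested in $K$ conditions with unknown criteria $c^1,\dots,c^K\in U$. Suppose that each point of $U$ lies within $\delta$ of some $c^k$, and that the observed frequencies $q_s^k$ satisfy
\[
|q^k_s-p_s(c^k)|\le\eta .
\]
Consider the following linear inequalities in unknowns $\hat c^k\in[-1,1]^m$ and $v_s^k\in\R$:
\begin{equation}\label{lp}
\boxed{\ v_s^l\ \ge\ v_s^k-q_s^k\cdot(\hat c^l-\hat c^k)\qquad\text{for all }k,l,s.\ }
\end{equation}
They involve no distribution and no smoothing parameter.

\begin{quote}
\textbf{Theorem 2} \ There are $C,\epsilon_0,a_0>0$, depending only on the observer, $U$, $U'$ and $\kappa$, such that the following hold whenever $\epsilon=\delta+\eta\le\epsilon_0$.
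\begin{enumerate}[(a)]
\item For every solution of (\ref{lp}) there are $a\in\R$ and $b\in\R^m$ with
\[
|\hat c^k-(ac^k+b)|\le C\epsilon\log(1/\epsilon)\qquad\text{whenever }c^k\in U'.
\]
\item Suppose also that the $c^k$ are at least $\delta$ apart, that $\eta\le\kappa\delta/2$, and that $c^1,c^2\in U'$ are separated by at least the radius of $U'$. Then any solution of (\ref{lp}) that maximizes $(q_0^1-q_0^2)\cdot(\hat c^2-\hat c^1)$ satisfies (a) with $a\ge a_0$.
\end{enumerate}
\end{quote}

The proof is in Appendix B. By (\ref{sub}), every rival that fits the true matrices to within $\eta$ gives a solution of (\ref{lp}), once its criteria are rescaled into the cube and $q$ is taken to be its own response probabilities. Part (a) is therefore a bound on all rivals at once. Part (b) gives an estimator that can be computed in polynomial time. The observed NoGo frequency in condition $k$ then estimates the joint distribution function of $a\Psi+b$ at $\hat c^k$, to the same order of accuracy.

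An error of order $\eta$ is unavoidable, since moving one $c^k$ by a small multiple of $\eta$ changes the matrices by less than $\eta$. When $\eta$ is comparable to $\delta$, the bound is thus optimal apart from the logarithm. By Hoeffding's inequality, $O(\delta^{-2}\log(1/\delta))$ independent trials per stimulus and condition give $\eta\le\kappa\delta/2$ with high probability. Since $K=O(\delta^{-m})$, a total of $N$ trials gives error $N^{-1/(m+2)}$, up to logarithmic factors.

\subsection*{Confidence ratings: one bias parameter suffices}

Theorems 1 and 2 require the criteria to vary in $m$ dimensions. Ratings reduce this requirement. Suppose that the subject names the location with the largest $\Psi_j-c_j$, and reports a confidence that increases with this largest value. Counting only reports above a given confidence as Go responses is the same as adding a common amount $t$ to all the criteria. If a single variable $\tau$, such as the reward at one location, controls the bias, the experimenter sees $P$ at
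\[
c(\tau,t)=\gamma(\tau)+t\one,\qquad(\tau,t)\in I\times J,
\]
where $I$ and $J$ are open intervals and $\gamma$ is an unknown smooth curve. A rival of the same kind has criteria $\psi(\tau,t)$ whose differences $\psi_i-\psi_j$ depend only on $\tau$. Its use of the confidence scale may change arbitrarily with $\tau$.

\begin{quote}
\textbf{Theorem 3} \ Let the observer be of class (A) or (B) on an open set containing $c(I\times J)$, and suppose that $\dot\gamma(\tau)$ is never a multiple of $\one$. If such a rival, with $\psi$ measurable and locally bounded, satisfies $P'(\psi(\tau,t))=P(c(\tau,t))$, then $\psi=ac+b$ for some $a>0$ and $b\in\R^m$.
\end{quote}

\begin{enumerate}[(i)]
\item We have $\partial_t\psi=\lambda\one$ for a scalar distribution $\lambda$. Also $\partial_t\pi_s=H_s\one$ and $\partial_\tau\pi_s=H_s\dot\gamma$.
\item Lemma 1(a) reads $(H_s\one)\cdot(\partial_\tau\psi-\lambda\dot\gamma)=0$ for all $s$. By Lemma 2(b), $\partial_\tau\psi=\lambda\dot\gamma$.
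\item Near any $\tau$, choose $i,j$ with $\dot\gamma_i\ne\dot\gamma_j$. Then $\lambda=\partial_\tau(\psi_i-\psi_j)/(\dot\gamma_i-\dot\gamma_j)$, so $\partial_t\lambda=0$.
\item Hence $(\partial_\tau\lambda)\one=\partial_t\partial_\tau\psi=0$, and $\lambda$ is a constant $a$. Thus $\psi=ac+b$ almost everywhere.
\item Lemmas 1(b) and 2(b) extend this to every point. Positivity of $a$ follows as in Theorem 1. \hfill$\square$
\end{enumerate}

Confidence is thereby placed on an interval scale, with no assumption on the rival's distributions. If both observers have independent channels with positive continuous densities, and $J=\R$, the distributions are determined as well. Indeed, by (\ref{go}) in the Methods, the ratio $-\partial_tp_{s,j}/\Pr_s(\Psi\le c)$ is the logarithmic derivative of the distribution function of channel $j$ under stimulus $s$. This is the classical competing-risks formula \cite{berman}.

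\subsection*{Additive signals in arbitrary noise}

Call an observer \emph{additive} if $\Psi=\xi+d_s$ under stimulus $s$, where $d_0=0$, $d_s\in\R^m$, and $\xi$ has an almost everywhere positive density. A stimulus may now excite several channels, and the noise may have any dependence structure. Within this class, global uniqueness needs neither smoothness nor a condition on likelihood ratios.

\begin{quote}
\textbf{Theorem 4} \ Let $m\ge2$, and consider an additive observer with $d_1,\dots,d_m$ linearly independent. If an additive rival reproduces it on $\R^m$, then there are $a>0$ and $b\in\R^m$ such that $\psi(c)=ac+b$, $d'_s=ad_s$ for all $s$, and $\xi'$ has the law of $a\xi+b$.
\end{quote}

The proof is in Appendix C. The conclusion is false for $m=1$. Any smooth $\varphi$ with positive derivative and $\varphi(x+d_1)=\varphi(x)+d_1$ turns an additive observer into an additive rival.

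\subsection*{Effects of omitting catch trials or NoGo responses}

Sridharan et al.\ found in simulations that discarding catch trials and NoGo responses distorts estimates of sensitivity. In the present setting, removing either one from the two-location task destroys uniqueness. Without the NoGo response, the choice depends on the single variable $\Psi_1-\Psi_2$, which can be distorted at will. Without catch trials, we have the following result, proved in Appendix D.

\begin{quote}
\textbf{Proposition 5} \ Take the Gaussian 2-ADC observer with positive sensitivities, and retain only the stimuli $s=1,2$. Near every criterion vector, this observer is reproduced by a rival with smooth positive densities, through a map $\psi$ that is not affine.
\end{quote}

\section*{Discussion}

We have shown that multialternative detection data determine the scale on which evidence and bias are combined. A Gaussian estimate of sensitivity in such a task can therefore be checked against a distribution-free one. No such check is available from a Yes/No ROC curve.

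\subsection*{Assumptions and extensions}

Three assumptions remain. Bias enters additively, as in (\ref{rule}); the criteria do not depend on the stimulus; and the manipulation used to vary bias leaves the evidence distributions unchanged. The first is weaker than it may appear, since $\Psi_j$ can be any nonlinear read-out of the sensory input and can absorb criterion noise of fixed distribution.

Theorems 1--3 use the classes (A) and (B) only through Lemma 2, so they hold for any observer with $m\ge2$ that satisfies its conclusions. Condition (a) of that lemma is observable. If $J_s$ is the Jacobian of $p_s$ in any smooth coordinates on the surface of confusion matrices, the condition says that the equations ``$J_s^TX$ is symmetric for all $s$'' have a one-dimensional space of solutions $X$.

The constants in Theorem 2 are not explicit. We do not claim that its rate in the number of trials is minimax, and we have not proved a finite-sample version of Theorem 3.

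\subsection*{Relationship to previous work}

The uniqueness theorem of \cite{ssmk} recovers $2m$ numbers from one matrix, given the noise distributions. Ours uses many matrices and treats the distributions as unknown. Levine \cite{levine} studied when a family of one-dimensional curves can be transformed into translates of one another; the periodic ambiguity for $m=1$ belongs to that theory. Yellott \cite{yellott} found a related contrast between pairs and triples for Thurstone models. Kellen et al.\ \cite{kellen} tested signal detection theory without parametric assumptions, and Silbert and Thomas \cite{silbert} established failures of identification in general recognition theory. Multiclass ROC surfaces have also been studied as summaries of performance \cite{scurfield,feng}.

The convex potential in the Methods, and the symmetry of its Hessian, are standard in discrete choice theory \cite{mcfadden}. The closest identification results are in that field. Allen and Rehbeck \cite{allen} use this symmetry to identify utilities from continuous observed regressors attached to individual alternatives. Berry and Haile \cite{berry} allow unobserved shifts, as we do, but use continuous consumer covariates that enter through an additive index. In Theorem 1 no regressor is attached to any criterion, and the finitely many stimuli may change the rival's law arbitrarily. Inequalities of the form (\ref{lp}) go back to Afriat \cite{afriat}, and were applied to semiparametric multinomial choice by Shi, Shum and Song \cite{shi}.

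Up to sign, $P(c)$ is the Jacobian of $c\mapsto(V_0(c),\dots,V_m(c))$, where the $V_s$ are the potentials in (\ref{sub}). Our problem is thus an instance of recovering a submanifold from its Gauss map. The idea that a nondegeneracy condition on second derivatives leaves only homotheties is familiar there for smooth immersions (see \cite{weiner} for surfaces). What we add is that the detection design enforces nondegeneracy at every point, that the rival needs no regularity, and that the conclusion is stable under sampling and noise.

\subsection*{Conclusion}
For a broad class of observers, the separation of bias from sensitivity does not have to rest on an assumed noise distribution. Two locations, catch trials and a NoGo response are enough to recover the criteria and the evidence distributions from behavior.

\section*{Methods}

\subsection*{Linking criteria to response probabilities for an arbitrary observer}

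Put $V_s(c)=\mathbb E_s[\max_j(\Psi_j-c_j)-\max_j\Psi_j]$, with maxima over $0\le j\le m$. The integrand is bounded, so $V_s$ is finite and convex. If $Y$ is the response at $c$, then $\max_j(\Psi_j-\tilde c_j)\ge(\Psi_Y-c_Y)-(\tilde c_Y-c_Y)$. Taking expectations gives
\begin{equation}\label{sub}
V_s(\tilde c)\ge V_s(c)-p_s(c)\cdot(\tilde c-c).
\end{equation}
Wherever $p_s$ is smooth, it follows that $\nabla V_s=-p_s$ and $H_s=\nabla^2V_s$.

\subsection*{Derivatives of the response probabilities}

For class (A) on catch trials, as in \cite{ssmk},
\begin{equation}\label{go}
p_{0,j}(c)=\int_{c_j}^\infty f_j(x)\prod_{k\ne j}F_k(x-c_j+c_k)\,dx .
\end{equation}
Under stimulus $s\ge1$, replace $(f_s,F_s)$ by $(f_s^+,F_s^+)$. These functions of $c$ are smooth. Differentiating along $e_k$, $k\ne j$, and along $\one$ gives
\begin{equation}\label{lap}
x^TH_sx=\sum_{j=1}^m w^s_{j0}\,x_j^2+\sum_{1\le j<k\le m}w^s_{jk}\,(x_j-x_k)^2,
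\end{equation}
where
\[
w^0_{j0}=f_j(c_j)\prod_{k\ne j}F_k(c_k),\qquad
w^0_{jk}=\int_0^\infty f_j(c_j+t)f_k(c_k+t)\prod_{l\ne j,k}F_l(c_l+t)\,dt,
\]
with the same replacement for $s\ge1$. We call the coefficients in (\ref{lap}) the \emph{weights} of the matrix.

For class (B), formula (\ref{lap}) holds with $w^s_{jk}=\int_0^\infty f^{(s)}(c+ty)\,dt$. Here $y=(0,-1)$, $(-1,0)$ and $(1,1)$ for $jk=10$, $20$ and $12$, respectively.

\appendix
\section*{Supporting Information: Appendix}

\section{Proofs of the lemmas}

\subsection{Proof of Lemma 1: The constraint imposed by each stimulus}

Put $g_s=\pi_s\cdot\psi-V'_s(\psi)$, where $V'_s$ is the rival's potential. Inequality (\ref{sub}) for the rival gives
\begin{equation}\label{gs}
g_s(\tilde\theta)-g_s(\theta)\ge\psi(\theta)\cdot(\pi_s(\tilde\theta)-\pi_s(\theta)).
\end{equation}
Exchanging $\theta$ and $\tilde\theta$ gives an upper bound, so $g_s$ is locally Lipschitz. At every point where $g_s$ is differentiable, (\ref{gs}) forces $\partial_\alpha g_s=\psi\cdot\partial_\alpha\pi_s$. Equating the mixed distributional derivatives of $g_s$ proves (a), because the terms $\psi\cdot\partial_\alpha\partial_\beta\pi_s$ cancel.

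In case (b), $g_s$ has the smooth weak derivatives $\tilde\psi\cdot\partial_\alpha\pi_s$. It is therefore differentiable everywhere, and the two expressions for its derivatives agree everywhere.

For (c), let $W(q)=\sup_{c}\,[q\cdot\psi(c)-V_0'(\psi(c))]$. By (\ref{sub}), the supremum at $q=\pi_0(c)$ is attained at $c$. Thus the convex function $W$ is finite on the image of $\pi_0$, and $\psi(c)\in\partial W(\pi_0(c))$. This image is open, since $\pi_0$ is a local diffeomorphism. On it, $W$ is locally Lipschitz and almost everywhere differentiable. Hence $\psi$ is locally bounded and equals $\nabla W\circ\pi_0$ almost everywhere. \hfill$\square$

\subsection{Proof of Lemma 2: Nondegeneracy at every criterion}

All the weights in (\ref{lap}) are positive, so each $H_s$ is positive definite.

\paragraph{Class (A).} Fix $c\in U$. For $s\ge1$, put $R_s=F_s^+/F_s$, $r_s=R_s(c_s)$, and
\[
K_s=\frac{H_s-r_sH_0}{\ell_s(c_s)-r_s}.
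\]
The denominator is positive by (\ref{mlr}). For $x\ge c_s$, the number $R_s(x)$ is a weighted average of $r_s$ and of values of $\ell_s$ on $[c_s,x]$, so $R_s(x)\ge r_s$. The weights of $K_s$ are now read from (\ref{lap}).
\begin{enumerate}[(i)]
\item For $j\ne s$ we have $w^s_{j0}=r_sw^0_{j0}$, so the weight on $j0$ is zero.
\item We have $w^s_{s0}=\ell_s(c_s)w^0_{s0}$, so the weight on $s0$ is $w^0_{s0}$.
\item For $k\ne0,s$, the integrand of $w^s_{sk}$ is that of $w^0_{sk}$ times $\ell_s(c_s+t)\ge\ell_s(c_s)$. The weight on $sk$ is at least $w^0_{sk}$.
\item For $j,k\ne0,s$, the integrand of $w^s_{jk}$ is that of $w^0_{jk}$ times $R_s(c_s+t)\ge r_s$. The weight on $jk$ is nonnegative.
\end{enumerate}
By (i) and (ii), $K_s\one=w^0_{s0}e_s$, which proves (b).

Next put $M=K_1+\dots+K_m-H_0$. Its weight on each pair $j0$ is zero. Its weight on a pair of locations $jk$ is at least $2w^0_{jk}-w^0_{jk}>0$, by (iii) for $s=j$ and $s=k$ and by (iv) for the other $s$. Hence the kernel of $M$ is exactly $\R\one$.

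If every $H_sB$ is symmetric, so are $MB$ and every $K_sB$. Then $MB\one=B^TM\one=0$, so $B\one=\lambda\one$ for some $\lambda$. It follows that
\[
w^0_{s0}\,(B-\lambda I)^Te_s=(B-\lambda I)^TK_s\one=K_s(B-\lambda I)\one=0\qquad(s=1,\dots,m).
\]
Thus $B=\lambda I$, which proves (a).

\paragraph{Class (B).} With $y_0=0$, we have $e^{-c_s}w^s_{jk}=\int_0^\infty e^{ty_s}f^{(0)}(c+ty)\,dt$. On the ray belonging to $jk$, we have $y_j=y_k>y_l$, where $l$ is the third index. Label this pair by $l$. After positive rescalings of its rows and columns, the $3\times3$ matrix of weights has entries $1$ off the diagonal and $1-\theta_l$ on it, with $0<\theta_l<1$.

A null vector $z$ of this matrix satisfies $\theta_lz_l=\sum_kz_k=:S$ for each $l$. Hence $S=S\sum_l\theta_l^{-1}$, which forces $S=0$ and $z=0$. So $H_0,H_1,H_2$ span the symmetric $2\times2$ matrices, and (b) follows. A matrix $B$ as in (a) is then symmetric and commutes with every symmetric matrix, so it is scalar. \hfill$\square$

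\subsection{Proof of Lemma 3: Control of the derivatives of $\psi$}

The linear map $B\mapsto(H_sB-B^TH_s)_s$ vanishes on scalar matrices. By Lemma 2(a) it is injective on trace-free matrices, and its Moore--Penrose left inverse on that subspace is smooth in $c$. Applying this inverse to the image of $D\psi$ gives (a).

For (b), put $\alpha=\frac1m\dv\psi$, so that $\partial_j\psi_k=E_{kj}+\delta_{jk}\alpha$. Given $j$, choose $k\ne j$, which is possible since $m\ge2$. Then
\[
\partial_j\alpha=\partial_j\partial_k\psi_k-\partial_jE_{kk}=\partial_kE_{kj}-\partial_jE_{kk}.
\]
Substituting into $\partial_i\partial_j\psi_k=\partial_iE_{kj}+\delta_{jk}\partial_i\alpha$ proves (b). \hfill$\square$

\section{Proof of Theorem 2: Stability under sampling and noise}

Constants $C$ depend only on the quantities listed in the theorem. We use the following estimate for a convex function $W$ on $\R^m$, whose Laplacian $\Delta W$ is a nonnegative measure:
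\begin{equation}\label{cvx}
\operatorname{diam}\,\partial W(B(q,r))\le Cr^{1-m}\,\Delta W(B(q,2r)).
\end{equation}
To see it, subtract an affine function so that $W$ and $\nabla W$ have mean zero on $B(q,2r)$. The subgradients on $B(q,r)$ are bounded by $C/r$ times the mean of $|W|$ on $B(q,2r)$ \cite[Section 6.3]{eg}. Now apply the $L^1$ Poincar\'e inequality twice, and use $|D^2W|\le C\Delta W$.

\paragraph{Step 1: Interpolating the solution.} Given a solution of (\ref{lp}), put
\[
W_s(q)=\max_k\,[q\cdot\hat c^k-v_s^k],\qquad \pi_s=-p_s,\qquad\psi_s=\nabla W_s\circ\pi_s .
\]
By (\ref{lp}), $\hat c^k\in\partial W_s(-q_s^k)$ for all $k$ and $s$. Each $\pi_s$ is a bi-Lipschitz diffeomorphism of $U$ onto its image, with $|\pi_s(x)-\pi_s(y)|\ge\kappa|x-y|$. So $\psi_s$ is defined almost everywhere, and $|\psi_s|\le\sqrt m$. Since $H_s\psi_s=\nabla(W_s\circ\pi_s)$, the matrix $H_sD\psi_s$ is symmetric.

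For smooth convex $W$ we have $\dv(\nabla W\circ\pi_s)=\operatorname{tr}\big((\nabla^2W\circ\pi_s)H_s\big)\ge\kappa\,(\Delta W)\circ\pi_s$. Mollifying $W_s$ and passing to the limit shows that $\dv\psi_s$ is a nonnegative measure, and that
\begin{equation}\label{meas}
\Delta W_s(\pi_s(O))\le C\,(\dv\psi_s)(O)\qquad\text{for open }O\subset U.
\end{equation}

Fix a smooth radial probability density $\rho$, supported in the unit ball and positive for $|z|\le1/2$. For any function $\chi$, write $\chi_r=r^{-m}\chi(\cdot/r)$. Define
\[
\sigma(x,r)=\sum_s(\dv\psi_s*\rho_r)(x)\ge0 .
\]

\paragraph{Step 2: The maps $\psi_s$ nearly agree.} Let $\Lambda-2$ be a common Lipschitz constant of the $\pi_s$, and put $L=4\Lambda/\kappa\ge4$. Fix $r_0\le1$ with $B(x,2Lr_0)\subset U$ for all $x\in U'$.

Let $r\ge\epsilon$ and $B(x,Lr)\subset U$. The set $Z_s(x,r)=\partial W_s(B(\pi_s(x),\Lambda r))$ contains $\psi_s(y)$ for almost every $y\in B(x,r)$. It also contains $\hat c^k$ whenever $|c^k-x|\le r$. The ball $B(\pi_s(x),2\Lambda r)$ lies in $\pi_s(B(x,Lr/2))$, so (\ref{cvx}) and (\ref{meas}) give
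\begin{equation}\label{osc}
\operatorname{diam}Z_s(x,r)\le Cr\,\sigma(x,Lr).
\end{equation}

Put $e=\sum_s|\psi_s-\psi_0|$. Each $y\in U$ lies within $\epsilon$ of some $c^k$, and the same $\hat c^k$ belongs to $Z_s(y,\epsilon)$ for all $s$. Hence $e(y)\le C\epsilon\,\sigma(y,L\epsilon)$ for almost every $y$ with $B(y,L\epsilon)\subset U$. For $x\in U'$ and $L\epsilon\le r\le r_0$, Fubini's theorem now gives
\begin{equation}\label{err}
r^{-m}\int_{B(x,r)}e\ \le\ C\epsilon\,r^{-m}\sum_s(\dv\psi_s)(B(x,2r))\ \le\ C\epsilon\,\sigma(x,4r).
\end{equation}

\paragraph{Step 3: Derivative bounds at each scale.} Apply Lemma 3 to $\psi_0$. Since $H_sD\psi_s$ is symmetric, the trace-free part $E$ of $D\psi_0$ is a combination, with smooth coefficients, of first derivatives of the differences $\psi_0-\psi_s$. Let $\chi$ be any fixed smooth function supported in the unit ball. For $x$ and $r$ as in (\ref{err}), integration by parts gives
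\begin{equation}\label{der}
|E*\chi_r|(x)\le C\epsilon r^{-1}\sigma(x,4r),\qquad|D^2\psi_0*\chi_r|(x)\le C\epsilon r^{-2}\sigma(x,4r).
\end{equation}
Put $u_r=\psi_0*\rho_r$, and take $\chi(z)=\int_{|z|}^\infty t\rho(t)\,dt$, where $\rho(t)$ is the radial profile. Then $\nabla\chi=-z\rho$, so $\partial_r\rho_r=r\Delta(\chi_r)$. Using (\ref{der}) for $\chi$ and for its first derivatives,
\begin{equation}\label{flow}
|\partial_ru_r(x)|\le C\epsilon r^{-1}\sigma(x,4r),\qquad|\partial_rDu_r(x)|\le C\epsilon r^{-2}\sigma(x,4r).
\end{equation}

\paragraph{Step 4: The function $\sigma$ is bounded.} Let $r_1=A\epsilon$, where the constant $A\ge L$ is chosen below, and take $\epsilon_0\le1/2$ so small that $Lr_1\le r_0$. Fix $x\in U'$, and let $\sigma^*$ be the supremum of $\sigma(x,r)$ over $r_1\le r\le4r_0$. It is finite.

Since the $\psi_s$ are bounded, $\sigma(x,r)\le C$ for $r_0\le r\le4r_0$, and $|Du_{r_0}(x)|\le C$. For $r_1\le r\le r_0$, (\ref{err}) and the integral of the second bound in (\ref{flow}) give
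\[
|\sigma(x,r)-(m+1)\dv u_r(x)|\le C\epsilon\sigma^*/r,\qquad|\dv u_r(x)-\dv u_{r_0}(x)|\le C\epsilon\sigma^*/r .
\]
Therefore $\sigma^*\le C+C\sigma^*/A$, with $C$ independent of $A$. Choosing $A\ge2C$ gives $\sigma^*\le2C$.

\paragraph{Step 5: Proof of (a).} For $c^k\in U'$, (\ref{osc}) gives $|\hat c^k-u_{r_1}(c^k)|\le C\epsilon$. Integrating the first bound in (\ref{flow}) gives
\[
|u_{r_1}(c^k)-u_{r_0}(c^k)|\le C\epsilon\log(1/\epsilon).
\]
By (\ref{der}) with $\chi=\rho$ and $r=r_0$, both $D^2u_{r_0}$ and the trace-free part of $Du_{r_0}$ are $O(\epsilon)$ on $U'$. Taylor's formula at the center of $U'$ gives $u_{r_0}(x)=ax+b+O(\epsilon)$ on $U'$, with $|a|\le C$. Adding the three errors proves (a).

\paragraph{Step 6: Proof of (b).} For $k\ne l$, put $z=c^l-c^k$. Since $H_s\succeq\kappa I$ and $\eta\le\kappa|z|/2$,
\[
V_s(c^l)-V_s(c^k)+q_s^k\cdot z\ \ge\ \tfrac\kappa2|z|^2-\eta|z|\ \ge\ 0 .
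\]
Thus $\hat c^k=a_1c^k$ and $v_s^k=a_1V_s(c^k)$ solve (\ref{lp}), where $a_1>0$ is fixed so that $a_1U\subset[-1,1]^m$.

Put $Q=(p_0(c^1)-p_0(c^2))\cdot(c^2-c^1)$, which lies between two positive constants. The objective equals $a_1Q+O(\epsilon)$ at this solution. By (a), it equals $aQ+O(\epsilon\log(1/\epsilon))$ at a maximizer. Hence $a\ge a_1/2$ once $\epsilon_0$ is small. \hfill$\square$

\section{Proof of Theorem 4: Additive observers}

\begin{enumerate}[(i)]
\item The map $p_0'$ is continuous, because the noise has a density. It is also injective. If $c\ne\tilde c$, the indices $j\in\{0,\dots,m\}$ that maximize $\tilde c_j-c_j$ form a proper subset, and by full support their total probability is strictly smaller at $\tilde c$ than at $c$. By invariance of domain, $\psi=(p_0')^{-1}\circ p_0$ is continuous.

\item We have $p_s(c)=p_0(c-d_s)$, and likewise for the rival. So (\ref{rep}) gives $\psi(c-d_s)=\psi(c)-d_s'$. Let $A$ be the linear map with $Ad_s=d_s'$. Then $\psi(c+z)=\psi(c)+Az$ for all $z$ in the lattice $\mathcal L$ generated by $d_1,\dots,d_m$. In particular, $\psi-A$ is bounded.

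\item With $x_0=0$, let $C_j=\{x\in\R^m:x_j\le x_k\text{ for }0\le k\le m\}$. For $x$ interior to $C_j$, the probability of response $j$ at criteria $tx$ tends to $1$ as $t\to\infty$. If $Ax\notin C_j$, its probability at $\psi(tx)=tAx+O(1)$ would tend to $0$. Hence $AC_j\subset C_j$.

\item The intersections of $m$ of these cones are the rays through $e_1,\dots,e_m$ and $-\one$. Each ray is mapped into itself, so $A=aI$ with $a\ge0$. If $a=0$, then $\psi$ is bounded and no response probability can tend to $1$. So $a>0$.

\item Fix distinct $i,j\in\{0,\dots,m\}$, and choose $x$ with $x_i=x_j<x_k$ for all other $k$. By recurrence on the torus $\R^m/\mathcal L$, there are $t_n\to\infty$ and $z_n\in\mathcal L$ with $z_n-t_nx\to0$. Compare the probabilities of response $i$ at $c+z_n$ and at $\psi(c)+az_n$. In the limit, with $\xi_0=\xi'_0=\psi_0=0$,
\[
\Pr(\xi_i-\xi_j>c_i-c_j)=\Pr(\xi'_i-\xi'_j>\psi_i(c)-\psi_j(c)).
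\]
Both tail functions are continuous and strictly decreasing. So $\psi_i-\psi_j$ is a function of $c_i-c_j$ alone.

\item Taking $j=0$ gives $\psi_i(c)=\varphi_i(c_i)$. Taking distinct $i,j\ge1$, which requires $m\ge2$, then gives
\[
\varphi_i(x+t)-\varphi_i(x)=\varphi_j(y+t)-\varphi_j(y)\qquad\text{for all }x,y,t\in\R.
\]
The continuous functions $\varphi_i$ are therefore affine. Their common slope is $a$, since $\psi-aI$ is bounded.
\end{enumerate}
Thus $\psi(c)=ac+b$ and $d_s'=ad_s$. Equality of the NoGo probabilities on catch trials shows that $\xi'$ has the law of $a\xi+b$. \hfill$\square$

\section{Proof of Proposition 5: Non-uniqueness without catch trials}

Fix $c^*\in\R^2$. The matrices $H_1(c^*)$ and $H_2(c^*)$ are not proportional. Otherwise $H_0,H_1,H_2$ would be diagonal as quadratic forms in a common basis, and projection onto one basis vector along the other would contradict Lemma 2(a). We can therefore choose a basis $x,y$ of $\R^2$ such that $H_1x$ and $H_2x$ are linearly independent near $c^*$.

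For a map $h$ into $\R^2$, symmetry of $H_sDh$ for $s=1,2$ is the system
\[
(H_sx)\cdot\partial_yh=(H_sy)\cdot\partial_xh,\qquad s=1,2 .
\]
It has real-analytic coefficients and can be solved for $\partial_yh$. By the Cauchy--Kovalevskaya theorem, it has a solution near $c^*$ with $h(c^*+tx)=t^2x$.

For small $\beta>0$, the map $\psi(c)=c+\beta h(c)$ is a local diffeomorphism and is not affine. Both forms $p_s\cdot d\psi$ are closed. Hence there are functions $V'_s$ near $c^*$ with $\nabla V'_s(\psi(c))=-p_s(c)$ and $V_s'(c^*)=V_s(c^*)$. As $\beta\to0$, they converge to $V_s$, with all derivatives, on a fixed disc about $c^*$.

Multiply $V'_s-V_s$ by a smooth cutoff that is supported in this disc and equals $1$ near $c^*$. Call the product $\zeta_s$. Add
\[
\partial_1\partial_2(\partial_1+\partial_2)\zeta_s
\]
to the Gaussian density of $\Psi$ under stimulus $s$. The added term has compact support and integral zero, so for small $\beta$ the result is a smooth positive probability density. The probability of response $1$ changes by
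\[
\int_0^\infty\partial_1(\partial_1+\partial_2)\zeta_s(c+t\one)\,dt=-\partial_1\zeta_s(c),
\]
and similarly for response $2$. The new Go probabilities are thus $-\nabla V'_s$ near $c^*$. This rival reproduces the observer for $s=1,2$ through $\psi$. \hfill$\square$

\end{document}
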